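# On Restricted Disjunctive Temporal Problems: A Direct Reduction to 2-SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2018 Comin and Rizzi gave a fast, deterministic, strongly polynomial algorithm for Kumar's Restricted Disjunctive Temporal Problem (RDTP). An instance has $n$ real variables, $m$ difference constraints, $k$ constraints confining a variable to a sorted list of intervals ($d$ intervals in all), and $q$ disjunctions of two intervals on two variables. Their proof develops a value-iteration algorithm for $q=0$, runs it on $2q$ auxiliary instances, and combines the results through 2-SAT.

We give a shorter proof, with no value iteration and no auxiliary instances. One table of shortest-path distances turns the whole instance into a 2-CNF formula, and any satisfying assignment gives a schedule in closed form. Suppose that arithmetic has unit cost, and that every variable is constrained and has at most one interval list. The running time is then $O(nm+nd+dq+q^2)$, plus one Dijkstra call for each variable that occurs in an interval. A recent all-pairs shortest paths algorithm of Kawarabayashi, Kohara and Masuda absorbs the cost of these calls. This yields the Comin–Rizzi bound, with its term $ndq$ lowered to $nd+dq$.

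## 1 Introduction

Planning and scheduling tasks are often modelled by placing time-points on the real line subject to constraints. When every constraint bounds the difference of two time-points, one obtains the Simple Temporal Problem, which is solved by shortest paths [7]. Allowing arbitrary disjunctions of such constraints makes the problem NP-complete [16].

Kumar [13] found a tractable class between the two, the *Restricted Disjunctive Temporal Problem* (RDTP). It allows three types of constraints:

- ($\mathtt t_1$) difference constraints;
- ($\mathtt t_2$) disjunctions of any number of intervals on one time-point;
- ($\mathtt t_3$) disjunctions of two intervals on two time-points.

He solved it through connected row-convex constraints. The class covers scheduling with taboo regions [14], and algorithms for the case without $\mathtt t_3$-constraints are compared in [15]. Bodirsky and Mamino [5] later gave a strongly polynomial algorithm for the wider class of median-closed semilinear constraints.

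Let $n$ be the number of time-points, and let $m,k,q$ be the numbers of constraints of the three types. Let $d$ be the total number of intervals in the $\mathtt t_2$-constraints. The main theorem of Comin and Rizzi [6, Theorems 7 and 8; Theorems 5 and 6 when $q=0$] says that a deterministic algorithm finds a feasible schedule, or reports that none exists, in time

$$O\big(nm+k(m+n\log n)+nd\cdot\max(1,q)+q^2\big).\tag{1}$$

Their proof has two layers. The first describes how a least feasible schedule changes when a lower bound is added, and builds on this a value iteration for the $\mathtt t_2$-constraints. The second runs that iteration once per $\mathtt t_3$-disjunct, extracts a 2-SAT instance from the resulting schedules, and verifies the pointwise maximum of the selected ones.

*Contributions.* We show that the first layer can be removed. A time-point lies in a union of intervals exactly when it lies between the two extremes and avoids every gap. Avoiding a gap is a clause with two literals. Hence $\mathtt t_2$- and $\mathtt t_3$-constraints can be handed to 2-SAT together. The correctness proof then needs only the triangle inequality, and the time analysis is a count of clauses.

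Table 1 gives the resulting bounds. There $p\le\min(n,k+2q)$ is the number of time-points that occur in some interval.

| Algorithm | Time bound | See |
|---|---|---|
| Comin and Rizzi | (1) | [6] |
| This paper, with Bellman–Ford and Dijkstra | $O\big(nm+pn\log n+(d+q)(p+\log(k+q))\big)$ | Sect. 3 |
| This paper, with the shortest paths of [11] | $O\big(nm+(d+q)(p+\log(k+q))\big)$ | Sect. 3 |

**Table 1.** Unit-cost running times, for sorted interval lists and no unconstrained time-point.

The last row implies (1) whenever $k\le 2^n$. This includes the case of at most one $\mathtt t_2$-constraint per time-point, which the analysis in [6] tacitly assumes. Some restriction on $k$ is necessary for (1), as Appendix A shows. The textbook version already gives (1), except possibly when $d<\log n$ and $p>k$. We use [11] only to remove a logarithm in that case, which comes from Dijkstra calls that [6] leaves uncounted (Section 4).

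Several ingredients are known. The distance test for a conflict between a lower and an upper bound is Kumar's [12, 13], as is the fact that conflicts of size at most two suffice. Boolean variables for thresholds, chained by implications, come from regular signed logic [2, 3] and the order encoding [17]. Two-literal clauses of bounds are special cases of the "bends" of [5]. Applying 2-SAT to RDTPs and assembling the schedule as a pointwise maximum are ideas of [6]. Distances, difference constraints and 2-SAT are also combined in recent work on disjoint paths [18]. Our contribution is the single small formula that makes the value iteration unnecessary. We do not revisit the results of [6] on hyper temporal networks.

## 2 Background

Additions, subtractions and comparisons of reals have unit cost. In time bounds, $\log x$ stands for $\log_2(x+2)$.

**Definition 1** (STNs [7]). A *Simple Temporal Network* (STN) consists of a finite set $\mathcal T$ of time-points and a set $\mathcal C_{\mathtt t_1}$ of constraints $(B-A\le w)$, with $A,B\in\mathcal T$ and $w\in\mathbb R$. A *schedule* is a map $s:\mathcal T\to\mathbb R$. It is *feasible* if it satisfies every constraint, and the network is *consistent* if it has a feasible schedule.

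View $(B-A\le w)$ as an arc from $A$ to $B$ of weight $w$. Summing the constraints around a cycle of negative weight shows that such a cycle makes the network inconsistent.

Suppose there is no negative cycle. Let $\delta(Y,X)$ be the least weight of a path from $Y$ to $X$, or $+\infty$ if there is none; thus $\delta(X,X)=0$. Summing the constraints along a shortest path gives

$$s(Y)\ge s(X)-\delta(Y,X)\qquad\text{for every feasible } s.\tag{2}$$

Putting an arc in front of a shortest path gives

$$\delta(A,X)\le w+\delta(B,X)\qquad\text{for every } (B-A\le w)\in\mathcal C_{\mathtt t_1}.\tag{3}$$

Our algorithm calls two subroutines.

**Theorem 1** (Shortest paths). *Take an STN with $n$ time-points and $m$ constraints, and a set $P$ of $p$ time-points. One can deterministically either detect a negative cycle, or compute a feasible schedule and all distances $\delta(Y,X)$ with $Y\in\mathcal T$ and $X\in P$. This takes time*

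*(a) $O(n+nm+p(m+n\log n))$, by Bellman–Ford and $p$ calls to Dijkstra's algorithm [4, 9, 10]; or*

*(b) $O(n^2+nm)$, by Bellman–Ford and the all-pairs algorithm of [11, Corollary 8].*

**Theorem 2** (2-SAT [1]). *Given a conjunction of clauses with at most two literals each, one can find a satisfying assignment, or report that none exists, in deterministic linear time.*

### 2.1 Restricted Disjunctive Temporal Problems

**Definition 2** (RDTNs, RDTPs [13]). A *Restricted Disjunctive Temporal Network* (RDTN) $\mathcal N=(\mathcal T,\mathcal C_{\mathtt t_1}\cup\mathcal C_{\mathtt t_2}\cup\mathcal C_{\mathtt t_3})$ is an STN together with constraints of two further types, all endpoints being real:

- ($\mathtt t_2$) $\ \bigvee_{i=1}^r(l_i\le X\le u_i)$, with $r\ge1$;
- ($\mathtt t_3$) $\ (l\le X\le u)\vee(l'\le Y\le u')$.

The RDTP asks whether some schedule satisfies all the constraints of $\mathcal N$.

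As in [6], each $\mathtt t_2$-constraint is given sorted: $l_1\le\dots\le l_r$ and $u_1\le\dots\le u_r$. We assume that every time-point occurs in some constraint, since the others can be scheduled arbitrarily.

Let $P$ be the set of the $p$ time-points occurring in $\mathcal C_{\mathtt t_2}\cup\mathcal C_{\mathtt t_3}$. For $X\in P$, let $L_X$ and $U_X$ be the sets of left and right endpoints of the intervals on $X$. A *bound* is an inequality $X\ge l$ with $l\in L_X$, or $X\le u$ with $u\in U_X$. Distances always refer to the STN $(\mathcal T,\mathcal C_{\mathtt t_1})$.

## 3 Simpler Deterministic Algorithm for RDTPs

The plan is to let 2-SAT choose a set of bounds, and then to write down a schedule that obeys them. We first put both disjunctive types into the same form. For example, $X\in[0,1]\cup[4,6]$ becomes $(X\ge0)\wedge(X\le1\vee X\ge4)\wedge(X\le6)$.

**Lemma 1.** *A $\mathtt t_2$-constraint with $r$ intervals is equivalent to a conjunction of $r+1$ clauses, and a $\mathtt t_3$-constraint to a conjunction of four. Each clause is a bound or a disjunction of two bounds.*

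*Proof.* For a $\mathtt t_3$-constraint, distribute $\vee$ over $\wedge$. For a $\mathtt t_2$-constraint, take

$$(X\ge l_1)\ \wedge\ \bigwedge_{i=1}^{r-1}(X\le u_i\ \vee\ X\ge l_{i+1})\ \wedge\ (X\le u_r).$$

If $l_j\le X\le u_j$, then $X\ge l_i$ for all $i\le j$ and $X\le u_i$ for all $i\ge j$, so every clause holds. Conversely, suppose every clause holds, and take the least $j$ with $X\le u_j$. The $j$-th clause then forces $X\ge l_j$. ∎

In Definition 3 and Propositions 1 and 2, assume that $(\mathcal T,\mathcal C_{\mathtt t_1})$ has no negative cycle. By (2), the bound $X\ge l$ rules out every bound $Y\le u$ with $u<l-\delta(Y,X)$. To keep the formula small, we record this only for the largest such $u$.

**Definition 3.** The 2-CNF formula $\Phi_{\mathcal N}$ has one Boolean variable $[\beta]$ for each bound $\beta$, and the following clauses.

1. *Input clauses.* These are the clauses of Lemma 1, with each bound $\beta$ replaced by $[\beta]$.
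2. *Order clauses.* For $Y\in P$ and consecutive elements $u<u'$ of $U_Y$, take $[Y\le u]\Rightarrow[Y\le u']$.
3. *Conflict clauses.* For $X,Y\in P$, possibly equal, and $l\in L_X$, let $u^*$ be the largest element of $U_Y$ with $u^*<l-\delta(Y,X)$. If it exists, take $\neg[X\ge l]\vee\neg[Y\le u^*]$.

**Proposition 1.** *If $\mathcal N$ is consistent, then $\Phi_{\mathcal N}$ is satisfiable.*

*Proof.* Take a feasible schedule $s$, and make $[\beta]$ true exactly when $s$ satisfies $\beta$. The input clauses hold by Lemma 1, and the order clauses by transitivity. If $s(X)\ge l$, then (2) gives $s(Y)\ge l-\delta(Y,X)>u^*$, so the conflict clauses hold as well. ∎

For the converse, fix a feasible schedule $\pi$ of $(\mathcal T,\mathcal C_{\mathtt t_1})$. Subtracting a constant from $\pi$ preserves all differences. We may therefore assume that $\pi(Y)\le\min U_Y$ for every $Y\in P$.

**Proposition 2.** *Take a satisfying assignment of $\Phi_{\mathcal N}$. For $X\in P$, let $\lambda(X)$ be the largest $l\in L_X$ such that $[X\ge l]$ is true, or $-\infty$ if there is none. Then*

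$$s(Y)\triangleq\max\Big\{\pi(Y),\ \max_{X\in P}\big(\lambda(X)-\delta(Y,X)\big)\Big\},\qquad Y\in\mathcal T,\tag{4}$$

*is a feasible schedule of $\mathcal N$.*

*Proof.* Each $s(Y)$ is finite, because $\pi(Y)$ is finite and no term equals $+\infty$.

Let $(B-A\le w)\in\mathcal C_{\mathtt t_1}$. We have $\pi(B)\le\pi(A)+w$, and (3) gives

$$\lambda(X)-\delta(B,X)\le\lambda(X)-\delta(A,X)+w\qquad\text{for all }X\in P.$$

Taking maxima yields $s(B)\le s(A)+w$.

The input clauses contain no negations. So, by Lemma 1, it remains to show that $s$ satisfies every bound whose variable is true.

If $[X\ge l]$ is true, then $s(X)\ge\lambda(X)-\delta(X,X)\ge l$.

Now let $[Y\le u]$ be true, and suppose $s(Y)>u$. Since $\pi(Y)\le u$, some true variable $[X\ge l]$ has $u<l-\delta(Y,X)$. Hence the element $u^*$ for $X,Y,l$ exists, and $u\le u^*$. The order clauses make $[Y\le u^*]$ true, which violates the conflict clause for $X,Y,l$. ∎

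The algorithm, which we call `Solve`, has three steps.

1. Apply Theorem 1 to $(\mathcal T,\mathcal C_{\mathtt t_1})$ and $P$. If there is a negative cycle, report inconsistency.
2. Build $\Phi_{\mathcal N}$ and apply Theorem 2. If it is unsatisfiable, report inconsistency.
3. Return the schedule (4).

**Theorem 3.** *On every RDTN, `Solve` returns a feasible schedule if one exists, and reports inconsistency otherwise.*

*Proof.* A negative cycle excludes every schedule. So does an unsatisfiable formula, by Proposition 1. In the remaining case the output is feasible, by Proposition 2. ∎

We turn to the running time.

**Theorem 4.** *Under the conventions of Section 2, `Solve` with Theorem 1(a) runs in time*

$$O\big(nm+pn\log n+(d+q)(p+\log(k+q))\big).$$

*With Theorem 1(b), the term $pn\log n$ can be omitted.*

*Proof.* Let $b=d+2q$ be the total number of intervals. Their left endpoints arrive in $k+2q$ sorted lists, and so do their right endpoints. Balanced merging therefore sorts all the sets $L_X$ and $U_X$, and identifies repeated bounds, in time $O(b\log(k+q))$. The input and order clauses then take time $O(b)$.

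For fixed $X,Y\in P$, the element $u^*$ is nondecreasing in $l$. One simultaneous scan of $L_X$ and $U_Y$ thus produces the conflict clauses of this pair in time $O(|L_X|+|U_Y|)$. The sum over all pairs is $O(pb)$. This also bounds the size of $\Phi_{\mathcal N}$, and hence the time to solve it.

Shifting $\pi$ and evaluating (4) takes time $O(b+n^2)$. Every time-point is constrained, so $n\le 2m+p$. Together with $p\le\min(n,b)$, this gives

$$n^2\le 2nm+np\le 2nm+(2m+p)p\le 4nm+pb.$$

Adding the cost of Theorem 1, in which $pm\le nm$, proves both claims. ∎

Every real number computed is a signed sum of polynomially many input numbers, so the algorithm is strongly polynomial.

## 4 The Comin–Rizzi Bound

It remains to compare Theorem 4 with (1).

**Corollary 1.** *Under the conventions of Section 2, suppose $k\le2^n$, as is the case when each time-point has at most one $\mathtt t_2$-constraint. Then `Solve` with Theorem 1(b) runs in time*

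$$O(nm+nd+dq+q^2),$$

*and hence within (1). If moreover $p\le k$ or $d\ge\log n$, then `Solve` with Theorem 1(a) also runs within (1).*

*Proof.* Put $h=p+\log(k+q)$. From $p\le n$ and $k\le 2^n$ we get $dh=O(nd+dq)$. From $p\le k+2q$ and $k\le d$ we get $qh=O(dq+q^2)$. This gives the displayed bound, which is within (1) because $nd+dq\le2nd\cdot\max(1,q)$.

Theorem 1(a) adds the term $pn\log n$. If $p\le k$, this is at most $kn\log n$. If $d\ge\log n$, it is at most $(k+2q)\,n\log n\le kn\log n+2ndq$. ∎

Neither the hypothesis on $k$ nor the use of [11] is a loss with respect to [6].

- The proof of Theorem 6 in [6] tests all $\mathtt t_2$-constraints in $O(n)$ time, so it treats each time-point as having at most one. With no restriction on $k$, bound (1) is unattainable (Appendix A), whereas Theorem 4 holds for every $k$.
- The analysis in [6] counts one Dijkstra call per $\mathtt t_2$-constraint. However, its update rule also needs the distances to $X$ in order to enforce a $\mathtt t_3$-disjunct on $X$. Both algorithms therefore use the same table of distances. The $k$ counted calls fill that table when every time-point of $P$ has a $\mathtt t_2$-constraint. In that case $p\le k$, and Theorem 1(a) suffices for us too.

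## 5 Conclusions and Future Work

Describing a union of intervals by its gaps reduces the RDTP to one table of distances and one 2-SAT instance. This gives a short proof of the Comin–Rizzi theorem and a smaller time bound. The formula can have $\Theta(p(d+q))$ clauses, and it would be interesting to reach the same running time in linear space.

## A Appendix: Bound (1) Needs a Restriction on $k$

The following remark is not used in the proofs above. It applies the counting argument of Dobkin and Lipton [8].

For $a\in[-1,j]^j$, take a single time-point $X$ with the $\mathtt t_2$-constraints

$$(0\le X\le j-\tfrac12)\qquad\text{and}\qquad(-2\le X\le a_i)\vee(a_i+1\le X\le j+2),\quad i=1,\dots,j.$$

For these instances, (1) is $O(j)$. An instance is inconsistent exactly when the open intervals $(a_i,a_i+1)$ cover $[0,j-\frac12]$. This happens for $a_i=i-1-\frac{i}{2j+2}$, and for all $j!$ permutations of that vector. It never happens when two coordinates are equal, since $j-1$ unit intervals are too short.

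Consider a deterministic algorithm that only adds, subtracts and compares reals, and makes at most $t$ comparisons. The outcomes of the comparisons split $[-1,j]^j$ into at most $3^t$ convex sets, and the answer is constant on each. The segment between two different permutations of the vector above contains a point with two equal coordinates. The $j!$ permutations therefore lie in different sets. Hence $3^t\ge j!$, so $t=\Omega(j\log j)$.
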